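\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{exm}{Example}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\textbf{Common Correlated Effects in Short Binary Choice Panels: Which Links Allow Root-$N$ Estimation?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies binary choice panels with interactive fixed effects in the common correlated effects (CCE) framework when the number of periods is fixed. The joint distribution of the loadings is left unspecified. The idiosyncratic part of one regressor may be Gaussian with individual-specific covariances, elliptical with arbitrary serial correlation, or drawn from an unknown ordinary smooth distribution. For analytic and totally positive links, root-$N$ estimation is governed by a single criterion: absolute summability of the reciprocals of the poles of the error's moment generating function. When the criterion holds, we construct a root-$N$ asymptotically normal estimator with no incidental parameter bias. It allows lagged outcomes and feedback, and it needs no large support condition. When the criterion fails, the coefficients remain identified, but for generic factors the rate is unattainable for every fixed number of periods, even in the static model. The probit link passes, with a closed-form estimator, and the logit link fails. This reverses the classical ranking under additive fixed effects.
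\end{abstract}

\section{Introduction}

What a short panel reveals about a binary choice model with fixed effects depends on the link function. With additive effects, the logit model has a conditional likelihood (Rasch, 1960), and Chamberlain (2010) proved in a two-period model that no other link has positive information. Davezies, D'Haultf\oe uille and Mugnier (2023) found further links of logistic type that are identified from three or more periods. For the probit model, recent work computes identified sets (Botosaru, Loh and Muris, 2026). Once the effects are interactive, even the conditional logit is usually lost, because it needs a combination of the factors with weights in $\{-1,0,1\}$ to vanish (Dano, Honor\'e and Weidner, 2025; see also Johnson, 2004).

Nonlinear models with interactive effects are therefore mostly studied in long panels, where the number of periods $T$ grows with the number of individuals $N$. Examples are Boneva and Linton (2017), Chen, Fern\'andez-Val and Weidner (2021), and Xu, Miao, Dhaene and Beyhum (2026). Our starting point is Chen and Zhang (2023). Following Pesaran (2006), they assume that the regressors load on the same factors as the outcome, recover the factors from cross-sectional averages of the regressors, and then estimate the coefficients together with the loadings. Their estimator has biases of orders $1/T$ and $1/N$, and their theory requires $N/T$ to have a positive finite limit. Higher-order orthogonalization (Bonhomme, Jochmans and Weidner, 2026) weakens such growth conditions in fixed effects models, but in general it still needs $T\to\infty$.

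The averaging step does not itself need a long panel, and in linear models the CCE estimator is root-$N$ consistent for fixed $T$ (Westerlund, Petrova and Norkute, 2019). This paper asks whether the factor structure of the regressors can do the same for binary choice. We add a condition on the idiosyncratic part of one continuous regressor. Under this condition we answer the question for all analytic and totally positive links, a class that contains the probit, logit and complementary log-log links. Let $\Pol$ be the set of poles of the moment generating function of the error, counted without multiplicity. The dividing line is
\begin{equation}\label{crit}
\sum_{p\in\Pol}\frac{1}{|p|}<\infty .
\end{equation}
If \eqref{crit} holds, Theorem 1 gives a root-$N$ consistent and asymptotically normal estimator for fixed $T$. With one factor, four periods can suffice. If \eqref{crit} fails, Theorem 2 shows that for generic factors no linear combination of the coefficients is root-$N$ estimable, whatever the value of $T$. The normal distribution has no poles, while the logistic distribution has a pole at every nonzero integer. Table 1 shows the resulting reversal.

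\begin{table}[h]
\centering
\caption{Root-$N$ Estimability with Fixed $T$}
\smallskip
\begin{tabular}{lcc}
\toprule
& Additive effects, unrestricted, $T=2$ & Generic interactive effects, CCE\\
\midrule
Logit & Yes (Rasch, 1960) & No (Theorem 2)\\
Probit & No (Chamberlain, 2010) & Yes (Theorem 1)\\
\bottomrule
\end{tabular}
\end{table}

The idea is as follows. With $r$ factors, differentiating a choice probability once in each of $r+1$ periods gives the joint density of $r+1$ latent thresholds. One linear combination of these thresholds is free of the loadings. The data give direct access to the density only inside a bounded window, so the moments of this combination cannot be estimated by averaging. A bounded window does suffice when the error satisfies an identity of the type in Stein (1981) with compactly supported functions on both sides. Such identities exist under \eqref{crit}. When \eqref{crit} fails, the M\"untz approximation theorem implies that every moment condition that is free of the loadings is also uninformative about the coefficients.

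The closest earlier work falls into two groups. First, the special regressor method of Honor\'e and Lewbel (2002), which Xue, Yang and Zhou (2018) apply to interactive effects, also recovers latent thresholds from a continuous regressor. It does not need a known link, but it requires large support, and such estimators are generally irregular (Khan and Tamer, 2010). Second, the regressor process has been used to control for heterogeneity through sufficient statistics (Altonji and Matzkin, 2005; Arkhangelsky and Imbens, 2022; Liu, Poirier and Shiu, 2023) and through proxies (Shiu and Hu, 2013). Our two conditions on the regressor come from these ideas. We also borrow the integration by parts of Stoker (1986), the deconvolution methods of Kotlarski (1967), Schennach (2004) and Dong, Otsu and Taylor (2021), and the orthogonality argument behind functional differencing (Bonhomme, 2012). To our knowledge, the estimator, the impossibility result and the criterion \eqref{crit} are new.

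Section 2 presents the model and the estimator. Section 3 states the main results, and Section 4 concludes. All proofs are in the appendix.

\section{The Model and the Estimator}

\subsection{The Model}

For $i=1,\dots,N$ and $t=1,\dots,T$, let
\begin{equation}\label{model}
y_{it}=\mathbf 1\{\beta_0'x_{it}+\lambda_i'f_t-\epsilon_{it}\ge0\},\qquad x_{it}=(v_{it},z_{it}')'\in\R^k,\qquad v_{it}=\gamma_i'f_t+e_{it},
\end{equation}
where $v_{it}$ is a scalar and $\beta_0=(\beta_{01},\beta_{02}')'$. The $T\times r$ matrix $F=(f_1,\dots,f_T)'$ is nonrandom and unknown. Both $T$ and $r$ are fixed and known. Write $v_i$ and $e_i$ for the $T$-vectors with entries $v_{it}$ and $e_{it}$. A set of periods used as a subscript selects the corresponding rows. Put $m=r+1$ and $S=\{1,\dots,m\}$. Throughout, ``smooth'' means $C^\infty$.

\begin{ass}
(i) The individuals are i.i.d.
(ii) There is an unobserved random element $\zeta_i$ such that $\lambda_i$ and $\gamma_i$ are functions of $\zeta_i$, and $z_{it}$ is a function of $(\zeta_i,y_{i1},\dots,y_{i,t-1})$. Its value along an outcome path $y$ is written $z_{it}(y)$, and $\E\|z_{it}(y)\|^8<\infty$ for all $t$ and $y$.
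(iii) The errors $\epsilon_{it}$ are i.i.d.\ over $t$ with known distribution function $G$, and are independent of $(\zeta_i,e_i)$.
(iv) $\beta_0$ is an interior point of a compact set $\mathcal B$ on which $\beta_1\ne0$.
\end{ass}

The regressors $z_{it}$ may be discrete, may include lagged outcomes, and may respond to past outcomes in an unknown and individual-specific way. Initial conditions are part of $\zeta_i$.

\begin{ass}
(i) $G$ has a bounded holomorphic extension to a strip around the real axis.
(ii) $\epsilon_{it}$ is distributed as $\sigma Z+\sum_ja_j(E_j-1)$, where $Z$ is standard normal, the $E_j$ are standard exponential, all are independent, $\sigma\ge0$, and $(a_j)$ is a possibly empty or finite sequence of nonzero numbers with $\sum_ja_j^2<\infty$.
\end{ass}

By Schoenberg (1951), part (ii) says exactly that the density $g=G'$ has mean zero and that the kernel $g(x-y)$ is totally positive. The moment generating function extends to the meromorphic function
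\begin{equation}\label{mgf}
\mathcal M(s)=e^{\sigma^2s^2/2}\prod_j\frac{e^{-a_js}}{1-a_js},
\end{equation}
and $\Pol$ is the set of distinct values of $1/a_j$. Part (i) implies that $G$ is strictly increasing and has bounded derivatives of all orders. Write $\sigma_\epsilon^2=\E\epsilon_{it}^2$.

\begin{exm}[Links that satisfy \eqref{crit}]
For the probit link, $\Pol$ is empty. If the error is a normal variable plus an independent Laplace or centered exponential variable, $\Pol$ is finite.
\end{exm}

\begin{exm}[Links that violate \eqref{crit}]
For the logit link, $\mathcal M(s)=\pi s/\sin(\pi s)$ and $\Pol=\mathbb Z\setminus\{0\}$. For the recentered complementary log-log link, $\mathcal M(s)$ is $\Gamma(1+s)$ times an exponential, and $\Pol=\{-1,-2,\dots\}$.
\end{exm}

\subsection{The CCE Structure}

\begin{ass}
We observe a $T\times k_0$ matrix $X_i$ whose first column is $v_i$ and whose other columns are functions of $\zeta_i$. It satisfies $X_i=F\Gamma_i'+U_i$, with $\E U_i=0$, $\operatorname{rank}(\E\Gamma_i)=r$ and $\E\|X_i\|^8<\infty$. Moreover, $\E e_i=0$ and $F_S$ has rank $r$.
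\end{ass}

The matrix $X_i$ collects the regressors that follow the factor model. A column of ones can be appended to accommodate additive effects. Let $\bar X=N^{-1}\sum_iX_i$. As in Chen and Zhang (2023), $\hat F$ is $\bar X$ times the $r$ leading eigenvectors of $\bar X'\bar X$. Let $w,\hat w\in\R^m$ be unit vectors with $F_S'w=0$ and $\hat F_S'\hat w=0$. Their signs do not affect the estimators below. Define
\[
\dot z_i=\sum_{t\in S}w_tz_{it},\qquad \dot z_i(y)=\sum_{t\in S}w_tz_{it}(y),\qquad \hat z_i=\sum_{t\in S}\hat w_tz_{it}.
\]
Let $\vartheta_0$ be the vector of first and second moments of the entries of $X_i$, and let $\hat\vartheta$ be its sample counterpart.

The next assumption is the one that we add to the CCE structure. It involves a trimming region $O$, which is a bounded open ball in $\R^m$ chosen by the researcher. The ball can be arbitrarily small.

\begin{ass} One of the following two conditions holds.

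(A) \emph{Sufficient statistic.} The density of $v_{iS}$ given $(\zeta_i,c_i)$ is $q(\cdot|c_i;\vartheta_0)$, where $c_i=c(X_i;\vartheta_0)$ and the functions $q$ and $c$ are known. The entries of $c$ are polynomials in $X_i$ of degree at most two, with coefficients that are smooth in $\vartheta$. For a chosen smooth and compactly supported weight $W\ge0$, the function $q$ is smooth and positive near $\bar O\times\operatorname{supp}W\times\{\vartheta_0\}$. Put $W_i=W(c_i)$.

(B) \emph{Unknown noise distribution.} There are known disjoint sets $A,B\subset\{m+1,\dots,T\}$ such that $F_A$ and $F_B$ have rank $r$, and $\zeta_i,e_{iS},e_{iA},e_{iB}$ are mutually independent. The characteristic functions of $e_{iA}$ and $e_{iB}$ are bounded below in modulus by a positive multiple of $(1+\|\xi\|)^{-b/2}$, for some $b>0$. The unknown density $q$ of $e_{iS}$ is smooth and positive near $\bar O$. Put $W_i=1$.

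In either case, $\E W_i>0$ and $\E[W_i\dot z_i\dot z_i']$ is nonsingular.
\end{ass}

The next two examples use a standard fact. Suppose a vector is uniform on the sphere of radius $\varrho$ in $\R^n$, with $n>m$. Its image under $x\mapsto\mu+Cx\in\R^m$, with $\Xi=CC'$ nonsingular, has density proportional to
\begin{equation}\label{ell}
\{\varrho^2-(u-\mu)'\Xi^{-1}(u-\mu)\}_+^{(n-m)/2-1}.
\end{equation}
This density is smooth and positive inside its ellipsoid, so suitable $O$ and $W$ exist.

\begin{exm}[Gaussian CCE model]
Given $(\lambda_i,\Gamma_i,\Sigma_i)$ and the initial conditions, let the rows of $X_i$ be independent $\mathcal N(\Gamma_if_t,\Sigma_i)$ with $\Sigma_i$ nonsingular. The joint distribution of these conditioning variables is unspecified. Let $\zeta_i$ consist of them and of the matrix $X_i^-$ of columns of $X_i$ other than $v_i$. Given $\zeta_i$, the vector $v_i$ follows a normal regression on $(F,X_i^-)$. Take $c_i=(X_i^-,F'v_i,X_i^{-\prime}v_i,v_i'v_i)$, with a basis of the factor space that is smooth in $\vartheta$. Then (A) holds with \eqref{ell}, where $\mu$ is the vector of fitted values in $S$, $\varrho^2$ is the residual sum of squares, $\Xi$ is the $S\times S$ block of the residual projection, and $n=T-r-k_0+1$. This requires $T\ge2r+k_0+1$ and that the last $T-m$ rows of $F$ have rank $r$.
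\end{exm}

\begin{exm}[Elliptical noise with serial correlation]
Let $e_i=R_i\Sigma^{1/2}V_i$, where $R_i>0$ is a function of $\zeta_i$, $V_i$ is uniform on the unit sphere and independent of $\zeta_i$, and $\Sigma=\E e_ie_i'$ is an unknown positive definite matrix. Let $M$ project off the columns of $F$, and put $\Sigma_v=\E v_iv_i'$ and $Q=(M\Sigma_vM)^+$. Then $\Sigma_vQ=\Sigma Q$, and $\Sigma^{1/2}Q\Sigma^{1/2}$ is an orthogonal projection of rank $n=T-r$. Hence (A) holds with \eqref{ell} and $c_i=(\mu,\varrho^2)$, where
\[
\mu=(v_i-\Sigma_vQv_i)_S,\qquad\varrho^2=v_i'Qv_i,
\]
and $\Xi$ is the $S\times S$ block of $\Sigma_vQ\Sigma_v$. This requires $T\ge2r+2$ and that $\Xi$ be nonsingular.
\end{exm}

\begin{exm}[Non-Gaussian noise]
The distributional conditions in (B) hold for i.i.d.\ Laplace or centered gamma noise, provided that $\bar O$ lies inside the support and avoids the kinks of the density. They also hold for some bounded laws, such as a centered truncated exponential. The researcher does not need to know the family. Condition (B) requires $T\ge3r+1$.
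\end{exm}

The regressors in the two simulation designs of Chen and Zhang (2023) are of the types in Examples 3 and 4.

\subsection{The Estimator}

Under (A), let $u\in\R^m$ denote a value of $v_{iS}$ and put $\tilde\lambda_i=\lambda_i$. Under (B), let $u$ denote a value of $e_{iS}$ and put $\tilde\lambda_i=\lambda_i+\beta_{01}\gamma_i$. The probability of the path $y\in\{0,1\}^m$ is
\[
P_i(y|u)=\prod_{t\in S}G(I_{it})^{y_t}\{1-G(I_{it})\}^{1-y_t},\qquad I_{it}=\beta_{01}u_t+\beta_{02}'z_{it}(y)+\tilde\lambda_i'f_t .
\]
A \emph{test function} $h(u,y,\dot z)$ is a polynomial of degree at most two in $\dot z$ whose coefficients are smooth and compactly supported in $u$. Define
\[
\Theta[h]=\E\Big[W_i\sum_y\int h(u,y,\dot z_i(y))P_i(y|u)\,du\Big].
\]
For test functions supported in $O$, we estimate $\Theta[h]$ by
\[
\hat\Theta[h]=\frac1N\sum_{i=1}^N\int_O h(u,y_{iS},\hat z_i)\,\hat\omega_i(du).
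\]
Under (A), $\hat\omega_i$ puts mass $W(\hat c_i)/q(v_{iS}|\hat c_i;\hat\vartheta)$ at $v_{iS}$, where $\hat c_i=c(X_i;\hat\vartheta)$.

Under (B), $\hat\omega_i$ is a deconvolution weight. Write $F_A^+=(F_A'F_A)^{-1}F_A'$, and define
\[
\hat e_i=v_{iS}-\hat F_S\hat F_A^+v_{iA},\qquad \hat d_i=\hat F_S(\hat F_B^+v_{iB}-\hat F_A^+v_{iA}),
\]
\[
\hat\varphi(\xi)=\exp\int_0^1\frac{\im\sum_j\xi'\hat e_j\,e^{\im s\xi'\hat d_j}}{\sum_je^{\im s\xi'\hat d_j}}\,ds,\qquad
\hat k_i(u)=\frac1{(2\pi)^m}\int e^{\im\xi'(\hat e_i-u)}\frac{\chi(\xi/L)}{\hat\varphi(\xi)}\,d\xi .
\]
Here $\chi$ is smooth, even, supported in the unit ball and equal to one near the origin, and $L=N^\kappa$ with $0<\kappa<1/\{4(m+3b+3)\}$. The measure $\hat\omega_i$ has density $\hat k_i/(N^{-1}\sum_j\hat k_j)$. Estimators are defined arbitrarily when a denominator vanishes.

The functional $\Theta$ describes the latent thresholds. Let $\D=\partial^m/\partial u_1\cdots\partial u_m$ and $s(y)=\prod_{t\in S}(2y_t-1)$. Let $u_i^*(y)$ be the value of $u$ at which $I_{it}=\epsilon_{it}$ for all $t\in S$. For functions $h(u,\dot z)$, define the finite positive measure
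\[
\E^*[h]=\sum_y\E\big[W_i\,h(u_i^*(y),\dot z_i(y))\big].
\]
Write $\dot x=(w'u,\dot z')'$. Since $F_S'w=0$, under $\E^*$ we have
\begin{equation}\label{free}
\beta_0'\dot x=w'\epsilon_{iS},
\end{equation}
and $\epsilon_{iS}$ is independent of $(W_i,\zeta_i)$. Fix a smooth function $K\ge0$ that is not identically zero and has compact support in $O$.

\begin{prop}
Under Assumptions 1 to 4:
(i) $\Theta[s\D h]=(-\sgn\beta_{01})^m\,\E^*[h]$ for every test function $h(u,\dot z)$;
(ii) $\Theta[-y_1\partial K/\partial u_1]$ has the sign of $\beta_{01}$;
(iii) $\beta_0$ is point identified, whether or not \eqref{crit} holds.
\end{prop}

Let $\hat s_0$ be the sign of $\hat\Theta[-y_1\partial K/\partial u_1]$.

For the probit link, Stein's identity and \eqref{free} give $\E^*[\partial_wh]=\beta_{01}\E^*[h\,\dot x']\beta_0$, where $\partial_w$ is the derivative in $u$ along $w$. Taking $h=K\dot x$ yields a linear equation for $\theta_0=\beta_{01}\beta_0$, and hence the closed-form estimator
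\begin{equation}\label{closed}
\tilde\theta=\hat\Theta[s\D(K\dot x\dot x')]^{-1}\,\hat\Theta[s\D\partial_w(K\dot x)],\qquad \tilde\beta=\hat s_0\,\tilde\theta/|\tilde\theta_1|^{1/2}.
\end{equation}
Here and below, $w$ is replaced by $\hat w$ inside $\hat\Theta$. For other links we need a substitute for Stein's identity, and this is where \eqref{crit} enters.

\begin{prop}
Suppose that Assumption 2 and \eqref{crit} hold. For every $\varepsilon>0$ there are smooth functions $K_1$ and $K_2$, supported in $[-\varepsilon,\varepsilon]$, such that $\int K_1=1$ and
\begin{equation}\label{stein}
\E[\epsilon_{it}K_1(\epsilon_{it}+c)]=\E[K_2(\epsilon_{it}+c)]\quad\text{for all }c\in\R .
\end{equation}
\end{prop}

For $u_0\in\R^m$, write $\tilde u=\beta_1(u-u_0)$ and define
\[
h_{\beta,u_0}(u,\dot z)=|\beta_1|^m\binom{1}{\dot z}\Big\{\beta'\dot x\prod_{t\in S}K_1(\tilde u_t)-\sum_{t\in S}w_tK_2(\tilde u_t)\prod_{t'\in S\setminus\{t\}}K_1(\tilde u_{t'})\Big\}.
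\]
Choose an open ball $O_0$ and $\varepsilon>0$ so that these functions are supported in one compact subset of $O$ for all $\beta\in\mathcal B$ and $u_0\in O_0$. The general estimator is
\begin{equation}\label{md}
\hat\beta\in\operatorname*{arg\,min}_{\beta\in\mathcal B,\ \sgn\beta_1=\hat s_0}\ \int_{O_0}\big\|\hat\Theta[s\D h_{\beta,u_0}]\big\|^2\,du_0 .
\end{equation}
Neither estimator involves an estimate of any individual loading.

\section{Asymptotic Results}

All limits are taken as $N\to\infty$ with $T$ fixed. A \emph{local sequence} is a sequence of data generating processes that satisfy the same assumptions as the true process and have the same $G$, the same $F$ and the same distribution of $(X_i,e_i)$. They may differ from the true process in only two ways. Their coefficients $\beta_N$ converge to $\beta_0$, and their distributions of $(\zeta_i,e_i)$ have densities with respect to the true one that converge uniformly to one.

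We call the coefficients \emph{root-$N$ estimable} if some estimator has error $O_P(N^{-1/2})$ along every local sequence. The same definition applies to linear combinations of the coefficients.

\subsection{Asymptotic Distribution of the Estimator}

\begin{thm}
Suppose that Assumptions 1 to 4 and \eqref{crit} hold. Then
\[
\sqrt N(\hat\beta-\beta_0)\overset{d}{\to}\mathcal N(0,\Omega)
\]
for a positive definite matrix $\Omega$, and $\hat\beta-\beta_N=O_P(N^{-1/2})$ along every local sequence. For the probit link, the same conclusions hold for $\tilde\beta$, with its own covariance matrix.
\end{thm}

The matrix $\Omega$ includes the effect of estimating $F$ and, under (B), the noise distribution. Since the limit is continuous, subsampling individuals gives asymptotically valid confidence intervals (Politis and Romano, 1994).

\begin{rem}
Unlike Theorem 1 of Chen and Zhang (2023), this result has no bias term and holds for fixed $T$. The price is Assumption 4 and the serial independence of $\epsilon_{it}$, neither of which they need. Only the distribution of $v_i$ given $\zeta_i$ is restricted in this way, and the feedback from outcomes to $z_{it}$ is free. With unrestricted fixed effects, such feedback can destroy point identification even in the logit model (Bonhomme, Dano and Graham, 2023).
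\end{rem}

\subsection{Impossibility of Root-$N$ Estimation}

Call $F$ \emph{nonresonant} if the map $p\mapsto F'p$ is injective on $(\Pol\cup\{0\})^T$. This excludes countably many proper subspaces, so almost every $F$ is nonresonant. The same is true if one column of $F$ is constant and another is generic. For the logit link, nonresonance means that $f_1,\dots,f_T$ satisfy no nontrivial linear relation with integer coefficients.

\begin{ass}
(i) The model is static: $\zeta_i=(\lambda_i,\zeta_i^-)$, where $\zeta_i^-$ determines $\gamma_i$, all $z_{it}$, and the columns of $X_i$ other than $v_i$.
(ii) Let $\omega_i$ be $\zeta_i^-$ or, under (A), either $\zeta_i^-$ or $(\zeta_i^-,c_i)$. Given $\omega_i$, the vector $e_i$ has bounded support and is independent of $\lambda_i$, and $\lambda_i$ has a Lebesgue density.
(iii) $F$ is nonresonant. Unless $G$ is symmetric, the column space of $F$ contains a vector with strictly positive entries.
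\end{ass}

Part (ii) allows unbounded regressors. Provided that $\lambda_i$ has a conditional density, it holds in Example 3 with $\omega_i=(\zeta_i^-,c_i)$, and in Example 4 with $\omega_i=\zeta_i^-$ containing $R_i$. It also holds for the bounded laws in Example 5. The sign condition in (iii) is automatic when the model includes additive effects.

\begin{thm}
Suppose that Assumptions 1 to 5 hold and that \eqref{crit} fails. For every $h\in\R^k\setminus\{0\}$ there are numbers $n_N\to\infty$ and a local sequence with
\[
\beta_N=\beta_0+n_Nh/\sqrt N
\]
such that the total variation distance between the distributions of the whole sample under this sequence and under the true process tends to zero. Consequently, no nonzero linear combination of the coefficients is root-$N$ estimable. This is so for every $T$, and even if $F$ and the distribution of the regressors are known.
\end{thm}

\begin{cor}
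Under Assumptions 1 to 5, the coefficients are root-$N$ estimable if and only if $\sum_{p\in\Pol}1/|p|<\infty$. In particular, they are root-$N$ estimable in the probit model, and they are not in the logit and complementary log-log models.
\end{cor}

\begin{rem}
Additive effects correspond to $f_t=1$, which is resonant, so Theorem 2 does not conflict with the conditional logit. The theorem does apply when the true loadings are independent of the regressors. In Example 4, the perturbed processes stay inside the elliptical model. In Example 3 they satisfy (A), but they need not be conditionally Gaussian.
\end{rem}

\begin{rem}
Some restriction on the dependence between $\lambda_i$ and $e_i$ is needed for Theorem 1. Without one, we may include $e_i$ in $\omega_i$ in the proof of Theorem 2, and the measures $\nu_J$ in Lemma 3 become point masses. For the probit link, the logarithm of the product indexed by $J$ in that lemma is asymptotic to $-\tau^2\sum_{t\in J}\alpha_t^2/2$. These rates are distinct for almost every $\alpha$, so the conclusion of the lemma still holds. Root-$N$ estimation then fails for almost every $F$, in line with Johnson (2004).
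\end{rem}

\section{Conclusion}

A factor model for the regressors, together with a condition on the noise in one of them, can remove the incidental parameter problem from binary choice panels of fixed length. Whether it does so at the parametric rate is decided by the poles of the error's moment generating function. The answer is positive for the probit link and, for generic factors, negative for the logit link. We have not studied efficiency, average partial effects or finite-sample performance. The estimators use derivatives of order at least $r+1$, so the choice of test functions is likely to matter in practice.

\appendix
\numberwithin{equation}{section}
\section{Proofs of the Main Results}

We write $\PN$ for the average over individuals and $C$ for a generic constant. Let $Y$ be a function of $y\in\{0,1\}^m$ times a monomial of degree at most two in $(z_t)_{t\in S}$. Write $Y_i$ for its observed value and $Y_i(y)$ for its value along the path $y$. Put
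\[
\mu_Y(u)=\E\Big[W_i\sum_yY_i(y)P_i(y|u)\Big],\qquad\Theta_Y(H)=\int H\mu_Y\,du,\qquad\hat\Theta_Y(H)=\PN\Big[Y_i\int H\,d\hat\omega_i\Big].
\]
Every $\Theta[h]$ is a finite sum of terms $\Theta_Y(H)$ whose coefficients are polynomials in $w$. The same holds for $\hat\Theta[h]$ with $\hat w$. By Assumption 2(i), $\mu_Y$ has a bounded holomorphic extension to a product of strips.

The projection on the columns of $\hat F$ is the projection on the $r$ leading eigenvectors of $\bar X\bar X'$. It is a smooth function of $\bar X$ near $\E X_i=F\,\E\Gamma_i'$, a matrix of rank $r$ with the same column space as $F$. Hence $\hat w$, with its sign aligned to $w$, and the matrices $\hat F_S\hat F_A^+$ and $\hat F_S\hat F_B^+$ are smooth functions of $\bar X$. The estimation error of each is a linear function of $\bar X-\E X_i$ plus $O_P(N^{-1})$.

\subsection{Estimation of $\Theta$}

A subscript $N$ on a population quantity refers to a local sequence. A subscript $\beta$ refers to the process with coefficients $\beta$ and the true distribution of $(\zeta_i,e_i)$.

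\begin{lemma}
Under Assumptions 1 to 4 there is an integer $j$ such that, for each $Y$:

(i) Along every local sequence, $\hat\Theta_Y(H)-\Theta_{Y,N}(H)=O_P(N^{-1/2})$ uniformly over $H\in C_c^\infty(O)$ with $\|H\|_{C^j}\le1$.

(ii) Under the true process, for each $H\in C_c^\infty(O)$,
\[
\hat\Theta_Y(H)-\Theta_Y(H)=\PN\ell_i+o_P(N^{-1/2}),
\]
where $\ell_i$ is a square integrable function of $(Y_i,X_i)$ and $\E_\beta\ell_i=\Theta_{Y,\beta}(H)-\Theta_Y(H)$.
\end{lemma}

\begin{proof}
The bounds below depend only on moments, on derivatives of $\mu_Y$, and on the distribution of $(X_i,e_i)$. They therefore hold along local sequences, and we omit the subscript $N$. Write $\check H(\xi)=(2\pi)^{-m}\int H(u)e^{-\im\xi'u}du$. For $H\in C_c^\infty(O)$,
\begin{equation}\label{decay}
|\check H(\xi)|\le C\|H\|_{C^j}(1+\|\xi\|)^{-j}.
\end{equation}

\noindent\textbf{Step 1: case (A).}
Let $\pi_i(\vartheta)=\mathbf 1\{v_{iS}\in O\}W(c)/q(v_{iS}|c;\vartheta)$ with $c=c(X_i;\vartheta)$. Near $\vartheta_0$ this function is bounded, and it has a continuous derivative bounded by $C(1+\|X_i\|^2)$. Conditioning on $(\zeta_i,c_i)$ gives $\E[Y_iH(v_{iS})\pi_i(\vartheta_0)]=\Theta_Y(H)$. By Fourier inversion,
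\[
\big|(\PN-\E)Y_iH(v_{iS})\pi_i(\vartheta_0)\big|\le\int|\check H(\xi)|\,\big|(\PN-\E)Y_ie^{\im\xi'v_{iS}}\pi_i(\vartheta_0)\big|\,d\xi .
\]
The last factor has expectation at most $CN^{-1/2}$, so \eqref{decay} with $j=m+1$ gives the uniform rate. Replacing $\vartheta_0$ by $\hat\vartheta$ adds
\[
\E[Y_iH(v_{iS})\partial_\vartheta\pi_i(\vartheta_0)]'(\hat\vartheta-\vartheta_0)+o_P(N^{-1/2})
\]
for fixed $H$, and adds $O_P(N^{-1/2})\|H\|_\infty$ uniformly in $H$. This proves (i) and (ii), because the distribution of $X_i$ does not depend on $\beta$.

\medskip\noindent\textbf{Step 2: population identities in case (B).}
Let $\eta_{iA}=F_SF_A^+e_{iA}$ and $\eta_{iB}=F_SF_B^+e_{iB}$. The population versions of $\hat e_i$ and $\hat d_i$ are $\tilde e_i=e_{iS}-\eta_{iA}$ and $d_i=\eta_{iB}-\eta_{iA}$. Put $\varphi(\xi)=\E e^{-\im\xi'\eta_{iA}}$ and $\psi(\xi)=\E e^{\im\xi'd_i}$. By (B),
\[
|\varphi(\xi)|\ge|\psi(\xi)|\ge C^{-1}(1+\|\xi\|)^{-b}.
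\]
Independence and $\E e_{iS}=0$ give
\[
\frac{\nabla\varphi(\xi)}{\varphi(\xi)}=\frac{\im\,\E[\tilde e_ie^{\im\xi'd_i}]}{\psi(\xi)},\qquad
\phi_Y(\xi):=\frac{\E[Y_ie^{\im\xi'\tilde e_i}]}{\varphi(\xi)}=\int e^{\im\xi'u}q_Y(u)\,du,
\]
where $q_Y=\mu_Yq$. Thus $\hat\varphi$ is the sample analogue of $\varphi$. Define
\[
\hat\phi_Y(\xi)=\frac{\PN Y_ie^{\im\xi'\hat e_i}}{\hat\varphi(\xi)},\qquad \hat q_Y(u)=\frac1{(2\pi)^m}\int e^{-\im\xi'u}\chi(\xi/L)\hat\phi_Y(\xi)\,d\xi .
\]
Then $\hat\Theta_Y(H)=\int H\hat q_Y/\hat q_1$, where $\hat q_1$ corresponds to $Y=1$.

\medskip\noindent\textbf{Step 3: expansion of $\hat\phi_Y$.}
Consider $\PN[\Upsilon_ie^{\im\xi'\hat\Pi v_i}]$, where $\Upsilon_i$ is $1$, $Y_i$ or an entry of $v_i$, and $\hat\Pi v_i$ is $\hat e_i$ or $\hat d_i$. Let $\Pi$ be the limit of $\hat\Pi$. The variable $|\Upsilon_i|(1+\|v_i\|^2)$ is square integrable. The maximal inequality for Lipschitz classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) therefore gives
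\[
\sup_{\|\xi\|\le L}\big\|(\PN-\E)\,\Upsilon_i(1,v_i')'e^{\im\xi'\Pi v_i}\big\|=O_P(L/\sqrt N).
\]
By a Taylor expansion, uniformly over $\|\xi\|\le L$,
\[
\PN[\Upsilon_ie^{\im\xi'\hat\Pi v_i}]=\PN[\Upsilon_ie^{\im\xi'\Pi v_i}]+\im\xi'(\hat\Pi-\Pi)\E[\Upsilon_iv_ie^{\im\xi'\Pi v_i}]+O_P(L^2/N).
\]
Hence each average that enters $\hat\phi_Y$ has error $O_P(L/\sqrt N)$. Up to $O_P(L^2/N)$, this error is an average of i.i.d.\ centered terms whose $L^2$ norm is at most $C(1+\|\xi\|)$.

Put $\Lambda=L^{b+1}$. The choice of $\kappa$ gives $L^m\Lambda^3=o(N^{1/4})$. The relative error in the estimate of $\psi$ is $O_P(\Lambda/\sqrt N)=o_P(1)$, so the ratio in $\hat\varphi$ can be expanded. The error in the exponent of $\hat\varphi$ is $O_P(\Lambda^2/\sqrt N)$, and it equals its linearization up to $O_P(\Lambda^3/N)$. Expanding the exponential and using $1/|\varphi|\le C\Lambda$, we obtain
\begin{equation}\label{phiexp}
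\hat\phi_Y(\xi)-\phi_Y(\xi)=\PN\ell_{Y,i}(\xi)+O_P(\Lambda^5/N)=O_P(\Lambda^3/\sqrt N)
\end{equation}
uniformly over $\|\xi\|\le L$. Here $\|\ell_{Y,i}(\xi)\|_{L^2}\le C(1+\|\xi\|)^{3b+3}$ for all $\xi$. Moreover, $\ell_{Y,i}(\xi)$ equals $Y_ie^{\im\xi'\tilde e_i}/\varphi(\xi)-\phi_Y(\xi)$ plus a centered function of $X_i$.

\medskip\noindent\textbf{Step 4: conclusion in case (B).}
Let $q_Y^L$ be defined like $\hat q_Y$, with $\phi_Y$ in place of $\hat\phi_Y$. It is the convolution of $q_Y$ with a Schwartz kernel at scale $1/L$. Write $q_Y$ as the sum of a smooth compactly supported function and an integrable function that vanishes near $\bar O$. The first has a rapidly decreasing Fourier transform. The second meets only the rapidly decreasing tails of the kernel. Hence $\sup_O|q_Y^L-q_Y|=O(L^{-n})$ for every $n$, and this is $o(N^{-1/2})$.

By \eqref{phiexp}, $\sup_O|\hat q_Y-q_Y|=o_P(N^{-1/4})$. Since $q$ is bounded away from zero on $O$,
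\[
\hat\Theta_Y(H)-\Theta_Y(H)=\int\frac Hq(\hat q_Y-q_Y^L)-\int\frac{H\mu_Y}q(\hat q_1-q_1^L)+o_P(N^{-1/2})\|H\|_\infty .
\]
Take $j>m+3b+3$ and $R=H/q$. By \eqref{decay} and \eqref{phiexp}, the first integral equals
\[
\int\check R(\xi)\chi(\xi/L)\,\PN\ell_{Y,i}(\xi)\,d\xi+o_P(N^{-1/2})\|H\|_{C^j}.
\]
The integral $\int(1+\|\xi\|)^{-j}\|\ell_{Y,i}(\xi)\|_{L^2}\,d\xi$ is finite. This gives the uniform rate. By dominated convergence, it also shows that removing $\chi(\xi/L)$ costs $o_P(N^{-1/2})$. The second integral is treated in the same way and contributes a centered function of $X_i$. Finally,
\[
\E_\beta\int\check R(\xi)\ell_{Y,i}(\xi)\,d\xi=\int R\,(q_{Y,\beta}-q_Y)=\Theta_{Y,\beta}(H)-\Theta_Y(H).\qedhere
\]
\end{proof}

\subsection{Proofs of the Propositions}

\begin{proof}[Proof of Proposition 1]
For a fixed path $y$, each factor of $P_i(y|u)$ depends on one coordinate of $u$. Hence
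\[
s(y)\D P_i(y|u)=\beta_{01}^m\prod_{t\in S}g(I_{it}).
\]
This is $(\sgn\beta_{01})^m$ times the density of $u_i^*(y)$ given $(\zeta_i,W_i)$. Integration by parts gives (i). Since $\sum_yy_1P_i(y|u)=G(I_{i1})$, the quantity in (ii) equals $\beta_{01}\E[W_i\int Kg(I_{i1})\,du]$, which proves (ii).

By Lemma 1, the distribution of the data determines each $\mu_Y$ on $O$. By analyticity it determines $\mu_Y$ on $\R^m$. It therefore determines the sign of $\beta_{01}$ and $\E^*[h]$ for every test function. By dominated convergence it determines $\E^*[1]$ and $\E^*[\dot x\dot x']$. Moreover, $\E^*[\dot z\dot z']\ge\E[W_i\dot z_i\dot z_i']$ is positive definite. By \eqref{free}, the regression of $w'u$ on $\dot z$ under the normalized measure $\E^*$ has slope $-\beta_{02}/\beta_{01}$ and residual variance $\sigma_\epsilon^2/\beta_{01}^2$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Proposition 2]
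We use the infinite convolution construction from the theory of non-quasi-analytic classes (H\"ormander, 1983, Section 1.3). Let $\mathcal A=\{1/p:p\in\Pol\}$. By \eqref{crit}, we can remove finitely many points from $\mathcal A$ to obtain a set $\mathcal A_1$ with $\sum_{a\in\mathcal A_1}2|a|\le\varepsilon/2$. Let $\varphi_0$ be the characteristic function of a smooth density supported in $[-\varepsilon/2,\varepsilon/2]$. Define $K_1$ by
\begin{equation}\label{K1}
\int e^{\im\tau u}K_1(u)\,du=\varphi_0(\tau)\prod_{a\in\mathcal A}(1+\im a\tau)\prod_{a\in\mathcal A_1}\frac{\sin(2a\tau)}{2a\tau}.
\end{equation}
The products converge by \eqref{crit}.

We have $(1+x^2)\sin^2(2x)\le4x^2$ for all real $x$. This is clear for $|x|\ge1$. For $|x|<1$ it follows from $|\sin2x|\le2|x\cos x|$ and $|x|\le|\tan x|$. Thus the two factors that belong to each $a\in\mathcal A_1$ have a product of modulus at most one. All partial products in \eqref{K1}, taken in these pairs, are therefore dominated by one rapidly decreasing function.

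A factor $1+\im a\tau$ corresponds to the operator $H\mapsto H-aH'$. A sine factor corresponds to convolution with the uniform density on $[-2|a|,2|a|]$. Each partial product is thus the transform of a smooth real function supported in $[-\varepsilon,\varepsilon]$. By dominated convergence, $K_1$ is such a function too, and $\int K_1=1$.

For $a\in\mathcal A$, define $K_{(a)}$ by omitting the factor $1+\im a\tau$ from \eqref{K1}. That factor has modulus at least one. Hence $K_{(a)}$ is smooth and supported in $[-\varepsilon,\varepsilon]$, and each of its derivatives is bounded uniformly in $a$. Also $K_1=K_{(a)}-aK_{(a)}'$. For a standard exponential variable $E'$, integration by parts then gives
\[
\E K_1'(u+aE')=K_{(a)}'(u).
\]
If $E'$ is independent of $E_j$, then $\E[(E_j-1)H(E_j)]=\E[E_jH'(E_j)]=\E H'(E_j+E')$ for bounded smooth $H$ with bounded derivative. Apply this identity, and $\E[ZH(Z)]=\E H'(Z)$, to each term of the $L^2$-convergent series in Assumption 2(ii). The result is
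\[
\E[\epsilon K_1(\epsilon+c)]=\sigma^2\,\E K_1'(\epsilon+c)+\sum_ja_j^2\,\E K_1'(\epsilon+c+a_jE').
\]
So \eqref{stein} holds with $K_2=\sigma^2K_1'+\sum_ja_j^2K_{(a_j)}'$. This function is smooth because $\sum_ja_j^2<\infty$.
\end{proof}

\subsection{Proof of Theorem 1}

Let $\Psi(\beta,u_0)=\Theta[s\D h_{\beta,u_0}]$, and let $\hat\Psi$ be its sample version. We view $\Psi(\beta)=\Psi(\beta,\cdot)$ as an element of $L^2(O_0;\R^k)$. It is continuously differentiable in $\beta$. Let $\Delta$ be its derivative at $\beta_0$, and let $\mathcal B_0$ be the part of $\mathcal B$ where $\beta_1\beta_{01}>0$.

\medskip\noindent\textbf{Step 1: $\Psi(\beta_0)=0$.}
By Proposition 1(i), $\Psi(\beta,u_0)=\pm\E^*[h_{\beta,u_0}]$ with a fixed sign. At $\beta=\beta_0$ and $u=u_i^*(y)$, we have $\tilde u_t=\epsilon_{it}+c_t$, where $c_t$ depends only on $(\zeta_i,y,u_0)$. By \eqref{free}, the conditional mean of the expression in braces in $h_{\beta_0,u_0}$ is
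\[
\sum_tw_t\big\{\E[\epsilon K_1(\epsilon+c_t)]-\E K_2(\epsilon+c_t)\big\}\prod_{t'\ne t}\E K_1(\epsilon+c_{t'}).
\]
This is zero by \eqref{stein}.

\medskip\noindent\textbf{Step 2: $\beta_0$ is the only zero in $\mathcal B_0$, and $\Delta$ is injective.}
Substitute $u=u_0+u'$ in the integrals $\int H\mu_Y$ that make up $\Psi$. This shows that $\Psi(\beta,\cdot)$ and its derivatives in $\beta$ are real analytic on $\R^m$. Hence, if $\Psi(\beta,\cdot)$ or a directional derivative in $\beta$ vanishes on $O_0$, it vanishes on $\R^m$.

Integrating \eqref{stein} against $1$ and against $c$ gives
\[
\int K_2=0,\qquad\int uK_2(u)\,du=-\sigma_\epsilon^2 .
\]
Reparametrize by $\rho=\beta_1/\beta_{01}>0$ and $\delta=\beta_2-\rho\beta_{02}$. By \eqref{free}, under $\E^*$,
\[
\beta'\dot x=\rho\,w'\epsilon_{iS}+\delta'\dot z,\qquad\beta_1w'u=\rho\,(w'\epsilon_{iS}-\beta_{02}'\dot z).
\]
Let $\Psi_1$ be the first entry of $\Psi$, and let $\Psi_2$ collect the other entries. Change variables from $u_0$ to $\tilde u$, and use $\beta_1w'u_0=\beta_1w'u-w'\tilde u$ and $\|w\|=1$. With $\bar K=(\sum_tw_t)\int uK_1(u)\,du$, we obtain
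\begin{align}
\pm\int_{\R^m}\Psi_2(\beta,u_0)\,du_0&=\E^*[\dot z\,\beta'\dot x]=\E^*[\dot z\dot z']\,\delta,\label{m1}\\
\pm\beta_1\int_{\R^m}w'u_0\,\Psi_1(\beta,u_0)\,du_0&=\E^*[(\beta_1w'u-\bar K)\beta'\dot x-\sigma_\epsilon^2]\notag\\
&=(\rho^2-1)\sigma_\epsilon^2\,\E^*[1]-\E^*[(\rho\beta_{02}'\dot z+\bar K)\dot z']\,\delta.\label{m2}
\end{align}
The integrands and their derivatives in $\beta$ are bounded by $C(1+\|\dot x\|^2)\mathbf 1\{\|u_0-u\|\le C\}$, and $\E^*\|\dot x\|^2<\infty$. This justifies Fubini's theorem and differentiation under the integral.

If $\Psi(\beta)=0$, then \eqref{m1} gives $\delta=0$ and \eqref{m2} gives $\rho=1$. Suppose next that the derivative at $\beta_0$ vanishes in a direction $(\dot\rho,\dot\delta)$. Differentiating \eqref{m1} gives $\dot\delta=0$, and differentiating \eqref{m2} then gives $\dot\rho=0$.

\medskip\noindent\textbf{Step 3: the rate.}
Along a local sequence, dominated convergence gives $\int_O|\mu_{Y,N}-\mu_Y|\to0$. Hence $\Psi_N$ and its derivative converge to those of $\Psi$, uniformly on $\mathcal B_0$. Step 1 gives $\Psi_N(\beta_N)=0$. By Step 2 and compactness,
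\[
\|\Psi_N(\beta)\|\ge C^{-1}\|\beta-\beta_N\|\quad\text{for all $\beta\in\mathcal B_0$ and all large $N$.}
\]
The functions $H$ that appear in $\Psi$ and in its derivative are bounded in $C^j$, uniformly over $\mathcal B\times O_0$. Lemma 1(i) and $\hat w-w=O_P(N^{-1/2})$ thus show that $\hat\Psi-\Psi_N$ and its derivative are uniformly $O_P(N^{-1/2})$. By Lemma 1(i) and Proposition 1(ii), $\hat s_0=\sgn\beta_{01}$ with probability tending to one. On that event, \eqref{md} gives
\[
\|\hat\beta-\beta_N\|\le C\|\Psi_N(\hat\beta)\|\le2C\sup_{\mathcal B_0}\|\hat\Psi-\Psi_N\|=O_P(N^{-1/2}).
\]

\noindent\textbf{Step 4: normality.}
Under the true process, the first-order condition of \eqref{md} and Step 3 give
\[
\hat\beta-\beta_0=-(\Delta^*\Delta)^{-1}\Delta^*\hat\Psi(\beta_0)+o_P(N^{-1/2}),
\]
where $\Delta^*$ is the adjoint of $\Delta$. By linearity, the integral over $u_0$ in $\Delta^*$ can be moved inside $\hat\Theta_Y$. So $\Delta^*\hat\Psi(\beta_0)$ is a finite sum of terms $\hat\Theta_Y(H)$ with fixed $H\in C_c^\infty(O)$ and with coefficients that are polynomials in $\hat w$. Its population value is zero. By Lemma 1(ii),
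\[
\hat\beta-\beta_0=\PN\iota_i+o_P(N^{-1/2})
\]
for a centered and square integrable $\iota_i$. The central limit theorem applies, with $\Omega=\E\iota_i\iota_i'$.

To see that $\Omega$ is positive definite, use Lemma 1(ii) and $\Psi_\beta(\beta)=0$:
\begin{equation}\label{reg}
\E_\beta\iota_i=-(\Delta^*\Delta)^{-1}\Delta^*\Psi_\beta(\beta_0)=\beta-\beta_0+o(\|\beta-\beta_0\|).
\end{equation}
Since $0<G<1$, the distributions of the data under $\beta$ and $\beta_0$ have the same null sets. If $a'\iota_i=0$ almost surely, then $a'\E_\beta\iota_i=0$ for all $\beta$, and \eqref{reg} forces $a=0$.

\medskip\noindent\textbf{Step 5: the closed-form estimator.}
Let $G$ be normal, and suppose that $\E^*[K(a'\dot x)^2]=0$. Given $(\zeta_i,W_i)$, the vector $u_i^*(y)$ has a positive density and $\dot z_i(y)$ is constant. This forces $a_1=0$. The rank condition in Assumption 4 then forces $a=0$. Thus $\E^*[K\dot x\dot x']$ is positive definite.

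By Proposition 1(i) and the identity before \eqref{closed}, the population value of $\tilde\theta$ is $\beta_{01}\beta_0$. The corresponding statement holds under each process in a local sequence. Both conclusions for $\tilde\beta$ now follow from Lemma 1 and the delta method. Its influence function again has mean $\beta-\beta_0+o(\|\beta-\beta_0\|)$ under $\E_\beta$, so its covariance matrix is positive definite. \qed

\subsection{Proof of Theorem 2}

Let $\Pol_+$ and $\Pol_-$ be the sets of positive and negative poles. The first lemma is a tail expansion of a classical kind (see Hirschman and Widder, 1955).

\begin{lemma}
Suppose that Assumption 2 holds and that $\Pol$ is infinite. There are nonzero polynomials $Q_p$ such that, for every $R>0$ with $\pm R\notin\Pol$,
\begin{align*}
1-G(u)&=\sum_{p\in\Pol_+,\,p<R}Q_p(u)e^{-pu}+O(e^{-R|u|})\quad\text{as }u\to\infty,\\
G(u)&=\sum_{p\in\Pol_-,\,p>-R}Q_p(u)e^{-pu}+O(e^{-R|u|})\quad\text{as }u\to-\infty.
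\end{align*}
\end{lemma}

\begin{proof}
For small $\operatorname{Re}s>0$ we have $\int e^{su}\{1-G(u)\}\,du=\mathcal M(s)/s$. Consider the strip $|\operatorname{Re}s|\le R$. All but finitely many $j$ satisfy $|a_j|R\le1/2$. For these, $|1-a_js|\ge1-a_j\operatorname{Re}s$, so the $j$th factor of \eqref{mgf} is at most $\exp(a_j^2R^2)$ in modulus. Each single factor is $O(|\operatorname{Im}s|^{-1})$ as $|\operatorname{Im}s|\to\infty$. Hence $\mathcal M(s)/s=O(|\operatorname{Im}s|^{-2})$ uniformly in the strip.

We may therefore invert the transform and move the contour to $\operatorname{Re}s=R$. The residue at $p$ is $e^{-pu}$ times a polynomial in $u$ whose degree is one less than the order of the pole. The remaining integral is $O(e^{-Ru})$. The second expansion follows by applying this argument to $-\epsilon$.
\end{proof}

Since \eqref{crit} fails, the sum of $1/|p|$ diverges over at least one of $\Pol_+$ and $\Pol_-$. It diverges over both if $G$ is symmetric. By Assumption 5(iii), we can choose $l\in\R^r$, avoiding countably many hyperplanes, so that $\alpha=Fl$ has the following properties:
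\begin{itemize}
\item[(a)] The map $p\mapsto\alpha'p$ is injective on $(\Pol\cup\{0\})^T$. In particular, every $\alpha_t$ is nonzero.
\item[(b)] For each $t$, the set $\Pol_t$ of poles with the sign of $\alpha_t$ satisfies $\sum_{p\in\Pol_t}1/|p|=\infty$.
\end{itemize}
Put $G_t=1-G$ and $\tilde y_t=1-y_t$ if $\alpha_t>0$. Put $G_t=G$ and $\tilde y_t=y_t$ otherwise.

\begin{lemma}
For each $J\subset\{1,\dots,T\}$, let $\nu_J$ be a finite signed measure with compact support in $\R^J$, where $\nu_\emptyset$ is a number. If
\[
\sum_J\int\prod_{t\in J}G_t(u_t+\tau\alpha_t)\,d\nu_J(u)=0\quad\text{for all }\tau>0,
\]
then every $\nu_J$ is zero.
\end{lemma}

\begin{proof}
For $p\in\prod_t(\Pol_t\cup\{0\})$, let $J(p)=\{t:p_t\ne0\}$ and define the polynomial
\[
V_p(\tau)=\int\prod_{t\in J(p)}Q_{p_t}(u_t+\tau\alpha_t)e^{-p_tu_t}\,d\nu_{J(p)}(u).
\]
By Lemma 2 and compactness of the supports, as $\tau\to\infty$,
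\[
0=\sum_{p:\,\max_t|p_t|<R}V_p(\tau)e^{-\tau\alpha'p}+O\big(e^{-R\tau\min_t|\alpha_t|}\big).
\]
The exponents $\alpha'p=\sum_t|\alpha_tp_t|$ are distinct by (a), and only finitely many of them lie below any given level. Suppose that some $V_p$ is not the zero polynomial. Take the one with the smallest exponent, and take $R>\alpha'p/\min_t|\alpha_t|$. That term then dominates all the others, which is a contradiction. So every $V_p$ vanishes.

The coefficient of $\tau^{\sum_{t\in J(p)}\deg Q_{p_t}}$ in $V_p$ is a nonzero multiple of $\int\prod_{t\in J(p)}e^{-p_tu_t}\,d\nu_{J(p)}$. Therefore
\[
\int\prod_{t\in J}e^{-p_tu_t}\,d\nu_J(u)=0\quad\text{for all $J$ and all }p\in\prod_{t\in J}\Pol_t .
\]
The M\"untz theorem states that if $0<p_1<p_2<\cdots\to\infty$ and $\sum_n1/p_n=\infty$, then the functions $x^{p_n}$ span a dense subspace of $\{f\in C[0,1]:f(0)=0\}$ (Borwein and Erd\'elyi, 1995, Section 4.2). By (b) and an exponential change of variable, the functions $e^{-pu}$ with $p\in\Pol_t$ span a dense subspace of $C(I)$ for every compact interval $I$. Their tensor products span a dense subspace of $C(I^J)$. Hence $\nu_J=0$.
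\end{proof}

\begin{proof}[Proof of Theorem 2]
We drop the index $i$. Let $\mathcal D=(y,e,\omega)$, where $y$ now contains all $T$ outcomes. The data on an individual are a function of $\mathcal D$, so it suffices to prove the result when $\mathcal D$ is observed.

Let $\mathcal S$ be the derivative at $\beta_0$, in the direction $h$, of the log probability of $y$ given $(e,\zeta)$. A nonnegative function $f$ on $\R$ with bounded second derivative satisfies $f'^2\le2\|f''\|_\infty f$. Hence $\sqrt G$ and $\sqrt{1-G}$ have bounded continuous derivatives, and $\E\mathcal S^2<\infty$.

Let $\mathcal T$ be the closure in $L^2$ of the variables $\E[b|\mathcal D]$, where $b=b(\lambda,\omega)$ ranges over bounded functions with $\E[b|\omega]=0$.

\medskip\noindent\textbf{Step 1: $\E[\mathcal S|\mathcal D]\in\mathcal T$.}
Let $\mathcal S^*$ be the residual from projecting $\E[\mathcal S|\mathcal D]$ on $\mathcal T$. Then $\E[\mathcal S^*|\omega]=0$, and $\E[\mathcal S^*b]=0$ for every $b$ as above. Together these imply $\E[\mathcal S^*|\lambda,\omega]=0$.

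Fix $\omega$ outside a null set, and let $\mathbb Q$ be the conditional distribution of $e$. Expand
\[
\mathcal S^*=\sum_J\mathcal S_J^*(e)\prod_{t\in J}\tilde y_t .
\]
The probability of each $y$ given $(e,\omega)$ is positive and continuous in $e$. It is thus bounded away from zero on the compact support of $\mathbb Q$, so each $\mathcal S_J^*$ is $\mathbb Q$-integrable. Given $\omega$, the index $u_t=\beta_0'x_t$ is an invertible affine function of $e_t$. Hence, for every $\beta$, we can write $\beta'x_t=A_{t,\beta}(u_t)$ for an affine function $A_{t,\beta}$.

Let $\nu_J$ be the image of the signed measure $\mathcal S_J^*\,d\mathbb Q$ under $e\mapsto(u_t)_{t\in J}$. Since $e$ and $\lambda$ are independent given $\omega$,
\begin{equation}\label{cond}
\E_\beta[\mathcal S^*|\lambda,\omega]=\sum_J\int\prod_{t\in J}G_t\big(A_{t,\beta}(u_t)+f_t'\lambda\big)\,d\nu_J(u).
\end{equation}
At $\beta=\beta_0$, the right-hand side is real analytic in $\lambda$. It vanishes on a set of positive Lebesgue measure, because $\lambda$ has a conditional density. So it vanishes for all $\lambda$. Taking $\lambda=\tau l$ and applying Lemma 3 shows that every $\nu_J$ is zero.

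Consequently \eqref{cond} vanishes for all $\beta$. Differentiating it in the direction $h$ gives $\E[\mathcal S^*\mathcal S|\lambda,\omega]=0$. Therefore $\E[\mathcal S^{*2}]=\E[\mathcal S^*\mathcal S]=0$.

\medskip\noindent\textbf{Step 2: the local sequence.}
By Step 1, for each integer $n$ there is a bounded $b_n(\lambda,\omega)$ with
\[
\E[b_n|\omega]=0,\qquad\big\|\E[\mathcal S-b_n|\mathcal D]\big\|_{L^2}\le n^{-2}.
\]
For small $\tau$, let $P_{n,\tau}$ be the process with coefficients $\beta_0+\tau h$ in which $(\zeta,e)$ has density $1-\tau b_n$ with respect to its true distribution.

Since $\E[b_n|e,\omega]=\E[b_n|\omega]=0$, the distribution of $(e,\omega)$ is unchanged, and so is the distribution of all the regressors. Under (A), the density $1-\tau b_n$ is a function of $(\zeta,c)$, so the conditional density in (A) is unchanged. Under (B), it is a function of $\zeta$, so the independence in (B) is preserved. In both cases $e$ and $\lambda$ remain independent given $\omega$. Thus $P_{n,\tau}$ satisfies the assumptions.

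By dominated convergence, the distribution of $(y,e,\zeta)$ under $P_{n,\tau}$ is differentiable in quadratic mean at $\tau=0$, with score $\mathcal S-b_n$. Differentiability in quadratic mean passes to any statistic, and the score of the statistic is the conditional expectation of the original score (Le Cam and Yang, 1988). For the distributions of $\mathcal D$, and for all sufficiently small $\tau$, this gives
\[
\Big\{\int\big(\sqrt{dP_{n,\tau}}-\sqrt{dP_{n,0}}\big)^2\Big\}^{1/2}\le|\tau|\,n^{-2}.
\]
The left-hand side bounds the total variation distance, and its square is subadditive over independent observations. Take $\tau=n/\sqrt N$. For all large $N$, the distributions of the whole sample under $P_{n,\tau}$ and under the true process are then within $1/n$ in total variation.

Choose $n=n_N\to\infty$ slowly enough that this bound holds and that $\tau(1+\|b_n\|_\infty)\to0$. This is the required local sequence. An estimator of $h'\beta$ with error $O_P(N^{-1/2})$ under both this sequence and the true process would distinguish the two with error probabilities tending to zero. That contradicts the convergence in total variation.
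\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Altonji, J. G. and R. L. Matzkin (2005). Cross section and panel data estimators for nonseparable models with endogenous regressors. \emph{Econometrica} 73, 1053--1102.
\item Arkhangelsky, D. and G. W. Imbens (2022). Doubly robust identification for causal panel data models. \emph{Econometrics Journal} 25, 649--674.
\item Boneva, L. and O. Linton (2017). A discrete-choice model for large heterogeneous panels with interactive fixed effects with an application to the determinants of corporate bond issuance. \emph{Journal of Applied Econometrics} 32, 1226--1243.
\item Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.
\item Bonhomme, S., K. Dano and B. S. Graham (2023). Identification in a binary choice panel data model with a predetermined covariate. \emph{SERIEs} 14, 315--351.
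\item Bonhomme, S., K. Jochmans and M. Weidner (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\item Borwein, P. and T. Erd\'elyi (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.
\item Botosaru, I., I. Loh and C. Muris (2026). An adversarial approach for models with a linear-in-measures representation: Identification, computation, and inference. arXiv:2609.32076.
\item Chamberlain, G. (2010). Binary response models for panel data: Identification and information. \emph{Econometrica} 78, 159--168.
\item Chen, L. and M. Zhang (2023). Common correlated effects estimation of nonlinear panel data models. arXiv preprint, April 2023; PHBS Working Paper 20230502.
\item Chen, M., I. Fern\'andez-Val and M. Weidner (2021). Nonlinear factor models for network and panel data. \emph{Journal of Econometrics} 220, 296--324.
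\item Dano, K., B. E. Honor\'e and M. Weidner (2025). Binary choice logit models with general fixed effects for panel and network data. arXiv:2508.11556.
\item Davezies, L., X. D'Haultf\oe uille and M. Mugnier (2023). Fixed-effects binary choice models with three or more periods. \emph{Quantitative Economics} 14, 1105--1132.
\item Dong, H., T. Otsu and L. Taylor (2021). Average derivative estimation under measurement error. \emph{Econometric Theory} 37, 1004--1033.
\item Hirschman, I. I. and D. V. Widder (1955). \emph{The Convolution Transform}. Princeton University Press.
\item Honor\'e, B. E. and A. Lewbel (2002). Semiparametric binary choice panel data models without strictly exogeneous regressors. \emph{Econometrica} 70, 2053--2063.
\item H\"ormander, L. (1983). \emph{The Analysis of Linear Partial Differential Operators I}. Springer.
\item Johnson, E. G. (2004). Identification in discrete choice models with fixed effects. Working paper, Bureau of Labor Statistics.
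\item Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.
\item Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific Journal of Mathematics} 20, 69--76.
\item Le Cam, L. and G. L. Yang (1988). On the preservation of local asymptotic normality under information loss. \emph{Annals of Statistics} 16, 483--520.
\item Liu, L., A. Poirier and J.-L. Shiu (2023). Identification and estimation of partial effects in nonlinear semiparametric panel models. arXiv:2105.12891.
\item Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. \emph{Econometrica} 74, 967--1012.
\item Politis, D. N. and J. P. Romano (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Annals of Statistics} 22, 2031--2050.
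\item Rasch, G. (1960). \emph{Probabilistic Models for Some Intelligence and Attainment Tests}. Danish Institute for Educational Research.
\item Schennach, S. M. (2004). Nonparametric regression in the presence of measurement error. \emph{Econometric Theory} 20, 1046--1093.
\item Schoenberg, I. J. (1951). On P\'olya frequency functions I. \emph{Journal d'Analyse Math\'ematique} 1, 331--374.
\item Shiu, J.-L. and Y. Hu (2013). Identification and estimation of nonlinear dynamic panel data models with unobserved covariates. \emph{Journal of Econometrics} 175, 116--131.
\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics} 9, 1135--1151.
\item Stoker, T. M. (1986). Consistent estimation of scaled coefficients. \emph{Econometrica} 54, 1461--1481.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
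\item Westerlund, J., Y. Petrova and M. Norkute (2019). CCE in fixed-$T$ panels. \emph{Journal of Applied Econometrics} 34, 746--761.
\item Xu, H., W. Miao, G. Dhaene and J. Beyhum (2026). Bootstrap inference in nonlinear panel data models with interactive fixed effects. arXiv:2604.26826.
\item Xue, S., T. T. Yang and Q. Zhou (2018). Binary choice model with interactive effects. \emph{Economic Modelling} 70, 338--350.
\end{list}}
\end{document}
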